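\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\mathbb S}
\newcommand{\F}{\mathscr F}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\dom}{\frac{d\omega}{\omega}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title{On filtering of Markov chains in noise of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
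A real function of a stationary continuous time Markov chain is observed in white Gaussian noise and is to be estimated. For reversible chains we show that the optimal steady state mean square error equals, up to absolute factors, the value of an explicit convex problem built from the Dirichlet form and the logarithmic energy. The factors do not depend on the number of states, the intensities, the function or the noise level. A single filter, which knows only the noise level, is optimal for all reversible chains on every time interval, up to an absolute factor and an additive logarithmic term. Both results extend to bounded functions of reversible Markov processes on Polish spaces. For non-reversible finite chains the error formula holds with factors polynomial in the number of states.
\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be an ergodic Markov chain on $\s=\{a_1,\dots,a_d\}$, $d\ge2$, with the matrix $\Lambda$ of transition intensities $\lambda_{jk}$, started from its invariant distribution $\mu$. The chain is observed through
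\begin{equation}\label{Y}
Y_t=\int_0^t h(X_s)\,ds+\sigma B_t,\quad t\ge0,
\end{equation}
where $h:\s\to\Real$ is arbitrary, $\sigma>0$ and $B$ is a Brownian motion independent of $X$. Functions on $\s$ are treated as vectors, with $h_j=h(a_j)$ and $\mu(h)=\sum_j\mu_jh_j$. The conditional distribution $\pi_t$ of $X_t$ given $\F^Y_t=\sigma\{Y_s,s\le t\}$ is generated by the Wonham filter \cite{W}
$$
d\pi_t=\Lambda^*\pi_t\,dt+\sigma^{-2}\big(\mathrm{diag}(\pi_t)-\pi_t\pi_t^*\big)h\,\big(dY_t-\pi_t(h)dt\big),\quad\pi_0=\mu .
$$
Our subject is its mean square error
$$
\cE^\sigma_t=\E\big(h(X_t)-\pi_t(h)\big)^2,\qquad\cE^\sigma=\lim_{t\to\infty}\cE^\sigma_t .
$$
The limit exists, since $\cE^\sigma_t$ is nonincreasing by stationarity. For $h(a)=a$ this is the error in estimating $X_t$ itself. By Duncan's theorem \cite{Dun}, the mutual information between the trajectories on $[0,T]$ is
\begin{equation}\label{duncan}
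I(X;Y)=\frac1{2\sigma^2}\int_0^T\cE^\sigma_t\,dt,
\end{equation}
so $\cE^\sigma$ also determines the information rate of the channel \eqref{Y}.

For $d=2$ the error is given by explicit integrals \cite{W}. In general its calculation requires the stationary solution of a degenerate Fokker--Planck equation on the $(d-1)$-dimensional simplex, and it has been studied mainly in two limits. In weak noise and for one-to-one $h$, G.~Golubev \cite{Gol}, following the work of R.~Khasminskii and O.~Zeitouni \cite{KZ} on the error probability, found
\begin{equation}\label{weak}
\cE^\sigma=2\Big(\sum_{j\ne k}\mu_j\lambda_{jk}\Big)\sigma^2\log\sigma^{-2}\,\big(1+o(1)\big),\quad\sigma\to0 .
\end{equation}
In strong noise, P.~Chigansky \cite{Ch} proved that
\begin{equation}\label{strong}
\cE^\sigma=\mu(h^2)-\mu(h)^2-\sigma^{-2}h^*Ph+o(\sigma^{-2}),\quad\sigma\to\infty,
\end{equation}
where $P$ solves an algebraic Lyapunov equation. Both formulae concern a fixed chain. If the chain has many states or many time scales, they leave out a wide range of $\sigma$, in which neither gives even the order of the error (see Example \ref{ex1}).

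Among other results, J.~Picard \cite{Pic} treated one-dimensional diffusions in weak noise, and R.~van Handel \cite{vH} studied when the error vanishes as $\sigma\to0$. The rate distortion bounds of \cite{ZZ} and the Cram\'er--Rao type bounds of \cite{BZ} are not asymptotic, but need not have the correct order. The variational descriptions of the filter in \cite{MN} and \cite{KMM} are exact, but are posed over measures on trajectories or over adapted controls. We know of no earlier two-sided estimate of $\cE^\sigma$ which is uniform in the model.

This paper gives such an estimate for reversible chains. Up to absolute factors, $\cE^\sigma$ is the value of a static convex problem, in which $\Lambda$ appears only through its Dirichlet form. Consequently the comparison technique familiar from the study of mixing times \cite{DS} applies to filtering errors. The proof also shows that knowing a reversible model is worth only a constant factor: one fixed filter competes with all the corresponding Wonham filters. Universal filters such as that of \cite{WO} become optimal in the long run by learning the signal. Our guarantee holds on every time interval and involves neither $d$ nor the mixing time.

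Some of the tools are standard: the identity \eqref{duncan}, aggregation by exponential weights \cite{V,Wei}, coding by adaptive partitions \cite{Don}, and the coupling of a signal with its posterior sample (see e.g.\ \cite{Liu}). What links them is the planar equation \eqref{ode} below, together with the monotonicity property in Lemma \ref{key}, which is in the spirit of the logarithmic convexity method \cite{AN}. The results are stated in Section \ref{sec2}. Section \ref{sec3} contains the proofs for reversible chains, and Section \ref{sec4} those of the extensions.

\section{Main results}\label{sec2}

For $F,G\in\mathbb C^d$ let $\langle F,G\rangle=\sum_j\mu_jF_j\overline{G_j}$, with the norm $\|\cdot\|$, and let
$$
\cD(F)=-\re\langle F,\Lambda F\rangle=\frac12\sum_{j\ne k}\mu_j\lambda_{jk}|F_j-F_k|^2
$$
be the Dirichlet form. For a family $\kappa=(\kappa_1,\dots,\kappa_d)$ of probability measures on $\Real$, let $\hat\kappa(\omega)$ be the vector of the characteristic functions $\int e^{\ii\omega y}\kappa_j(dy)$ and put
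$$
\cC(\kappa)=\sum_j\mu_j\int(y-h_j)^2\kappa_j(dy),\qquad
\cW(\kappa)=\int_0^\infty\cD\big(\hat\kappa(\omega)\big)\dom .
$$
The second functional is a sum of logarithmic energies. For instance, if the measures have bounded densities and compact supports, then
$$
\cW(\kappa)=\frac12\sum_{j\ne k}\mu_j\lambda_{jk}\iint\log\frac1{|y-y'|}\,(\kappa_j-\kappa_k)(dy)\,(\kappa_j-\kappa_k)(dy').
$$
Define
\begin{equation}\label{V}
\cV^\sigma=\inf_\kappa\big\{\cC(\kappa)+\sigma^2\cW(\kappa)\big\}.
\end{equation}
This is a convex quadratic problem. One may think of $\kappa_j$ as the distribution of the estimate when the chain is at $a_j$. Then $\cC$ is the error of the estimate and $\cW$ is the price of making it follow the transitions.

\subsection{Reversible chains}
Recall that $X$ is reversible if $\mu_j\lambda_{jk}=\mu_k\lambda_{kj}$ for all $j,k$.

\begin{thm}\label{thm1}
For every reversible chain, every $h$ and every $\sigma>0$,
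$$
\frac1{12}\,\cV^\sigma\le\cE^\sigma\le120\,\cV^\sigma .
$$
\end{thm}

\begin{rem}
The numerical constants in this paper are not optimized, and the sharp coefficients in \eqref{weak} and \eqref{strong} do not follow from the theorem. If $h$ takes only the values $0$ and $1$, the steady state error probability of the MAP estimate of $h(X_t)$ lies between $\cE^\sigma$ and $2\cE^\sigma$, so it is covered as well.
\end{rem}

Since \eqref{V} is monotone in $\mu$ and $\cD$, the following is immediate.

\begin{cor}\label{comp}
Let $X$ and $\tilde X$ be reversible chains on $\s$, observed with the same $h$ and $\sigma$. If $\mu\le\rho\tilde\mu$ and $\cD\le\rho\tilde\cD$, then $\cE^\sigma\le1440\,\rho\,\tilde\cE^\sigma$.
\end{cor}

The error has a second, dynamical description. Given a bounded measurable function $x:\Real_+\to\Real$, let $(m,p)$ solve
\begin{equation}\label{ode}
\sigma^2\dot m_t=p_t(x_t-m_t),\qquad\sigma^2\dot p_t=p_t\big((x_t-m_t)^2-p_t\big),
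\end{equation}
subject to $m_0=0$, $p_0=\sigma^2$. Take the noiseless input $x_t=h(X_t)$ and set
$$
\cR^\sigma=\varlimsup_{T\to\infty}\frac1T\int_0^T\E p_t\,dt .
$$

\begin{thm}\label{thm2}
For every reversible chain, every $h$ and every $\sigma>0$,
$$
\frac13\,\cR^\sigma\le\cE^\sigma\le30\,\cR^\sigma .
$$
\end{thm}

Next we define the model-free filter. A \emph{letter} is a triple of integers $(n,\alpha,\beta)$ with $n\ge-1$, $|\alpha|\le1$ and $1\le\beta\le5\cdot2^n$. For a word $v$ of $N\ge0$ letters $(n_k,\alpha_k,\beta_k)$, put $q_0=1$, $y_0=\tau_0=0$ and
$$
q_k=2^{n_k}q_{k-1},\qquad y_k=y_{k-1}+2\alpha_k\sqrt{q_k},\qquad\tau_k=\tau_{k-1}+\frac{\beta_k}{4q_k}.
$$
Let $\varphi^v$ be the step function equal to $y_k$ on $[\tau_k,\tau_{k+1})$, where $\tau_{N+1}=\infty$, and give it the weight $w_v=2^{-7N}q_N^{-2}$. The filter is
\begin{equation}\label{univ}
\hat h_t=\sigma\,\frac{\sum_vw_v\varphi^v_tL^v_t}{\sum_vw_vL^v_t},\qquad
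L^v_t=\exp\Big(\frac1\sigma\int_0^t\varphi^v_s\,dY_s-\frac12\int_0^t(\varphi^v_s)^2ds\Big).
\end{equation}
It depends only on $\sigma$ and on the observations up to time $t$.

\begin{thm}\label{thm3}
For every reversible chain, every $h$, every $\sigma>0$ and every $T>0$,
$$
\int_0^T\E\big(h(X_t)-\hat h_t\big)^2dt\le90\int_0^T\cE^\sigma_t\,dt+30\,\sigma^2\log\Big[(2+T)\Big(1+\frac{\mu(h^2)}{\sigma^2}\Big)\Big].
$$
\end{thm}

In examples, the following elementary bounds often suffice to evaluate \eqref{V}.

\begin{lem}\label{bounds}
For any chain, any $f:\s\to\Real$ and any $s>0$,
\begin{equation}\label{Vup}
\cV^\sigma\le\|h-f\|^2+s^2+\sigma^2\sum_{j\ne k}\mu_j\lambda_{jk}\log\Big(1+\frac{(f_j-f_k)^2}{s^2}\Big).
\end{equation}
For a reversible chain and any $t>0$,
\begin{equation}\label{Vlow}
\cV^\sigma\ge\frac{\sigma^2}{4t}\,\E\log\Big(1+\frac{t\,(h(X_t)-h(X_0))^2}{2\sigma^2}\Big).
\end{equation}
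\end{lem}

\begin{example}\label{ex1}
Let $X$ consist of $n$ independent binary switches, each flipping at rate $1$, and let $h$ count those that are on. Up to absolute factors,
$$
\cE^\sigma\asymp\begin{cases}
n\sigma^2\log\big(2/(n\sigma^2)\big),&\sigma^2\le1/n,\\
\sigma\sqrt n,&1/n\le\sigma^2\le n,\\
n,&\sigma^2\ge n.
\end{cases}
$$
For the upper bounds use \eqref{Vup} with $f=h$ and $s^2=n\sigma^2$, with $f=h$ and $s^2=\sigma\sqrt n$, and with $f=n/2$ and $s\to0$, respectively. For $1/n\le t\le1$, the Paley--Zygmund inequality shows that $(h(X_t)-h(X_0))^2\ge cnt$ with probability at least $c$, for an absolute $c>0$. The lower bounds then follow from \eqref{Vlow} with $t=1/n$, $\sigma/\sqrt n$ and $1$. By Corollary \ref{comp}, the same orders hold for reversible interacting switches whose intensities and invariant distribution differ from these by bounded factors.
\end{example}

\subsection{Non-reversible chains and general state spaces}
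The sector constant $K\ge1$ of a chain is the smallest number such that
\begin{equation}\label{sector}
|\langle F,\Lambda G\rangle|\le K\sqrt{\cD(F)\cD(G)},\quad F,G\in\Real^d .
\end{equation}
For reversible chains $K=1$, by the Cauchy--Schwarz inequality.

\begin{thm}\label{thm4}
There is an absolute constant $C$ such that for every ergodic chain, every $h$ and every $\sigma>0$,
$$
\frac{\cV^\sigma}{CK^2\log(2K)}\le\cE^\sigma\le120\,K^2\,\cV^\sigma ,
$$
and the long run average error of the filter \eqref{univ} is at most $CK^2\log(2K)\,\cE^\sigma$. Moreover, $K\le d/2$.
\end{thm}

We do not know whether the lower bound holds with an absolute constant. In the upper bound, some power of $K$ is needed.

\begin{example}
Let the state be $(k,b)\in\{0,\dots,n-1\}\times\{\pm1\}$, $n\ge4$. The phase $k$ advances cyclically at rate $n$, and $b$ is drawn afresh, uniformly, whenever $k$ returns to $0$. Take $h=b\sin(\pi k/n)$ and $\sigma=1$. The jumps of $h$ do not exceed $\pi/n$, so \eqref{Vup} gives $\cV^1\le2\pi/\sqrt n$. On the other hand, with probability bounded away from zero, $k\in[n/4,3n/4]$ and the last draw took place at most two time units ago. On this event, even if the path of the phase and all the earlier signs are revealed, $b$ is observed with signal-to-noise ratio at most $2$. Hence $\cE^1$ is bounded away from zero uniformly in $n$.
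\end{example}

Finally, let $X$ be a stationary reversible Markov process with c\`adl\`ag paths in a Polish space, for example a reversible diffusion or an interacting particle system. Its generator $\Lambda$ is self-adjoint in $L^2(\mu)$. Put $\cD(F)=\|(-\Lambda)^{1/2}F\|^2$, with the value $+\infty$ outside the form domain. Define $\cV^\sigma$ by \eqref{V}, where $\kappa$ is now a probability kernel and the sum in $\cC$ is an integral with respect to $\mu$.

\begin{thm}\label{thm5}
Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} hold, with the same constants, for any such process and any bounded measurable $h$.
\end{thm}

\section{Proofs for reversible chains}\label{sec3}

The functional $\cW$ is invariant under dilations of $\Real$. Replacing $h$ and $Y$ by $h/\sigma$ and $Y/\sigma$, we may therefore assume that $\sigma=1$, and we drop this superscript. In this section reversibility is used only in Lemma \ref{key}, in the proof of \eqref{Vlow}, and through the value $K=1$.

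For the solution of \eqref{ode} write
$$
u_t=x_t-m_t,\qquad z_t=m_t+\ii\sqrt{p_t},\qquad\theta_t=\int_0^tp_s\,ds .
$$
Direct differentiation gives, for every $y\in\Real$,
\begin{equation}\label{flow}
\frac d{dt}|z_t-y|^2=p_t\big((x_t-y)^2-|z_t-y|^2\big).
\end{equation}
With $y=0$ this implies $|z_t|\le\max(1,\sup|x|)$, so the solution is global. Since $\frac d{dt}p_t^{-1}\le1$ and $\frac d{dt}\log p_t=u_t^2-p_t$,
\begin{equation}\label{plow}
p_t\ge\frac1{1+t},\qquad\int_0^Tu_t^2\,dt=\theta_T+\log p_T .
\end{equation}
By \eqref{flow}, $e^{\theta_t}|z_t-y|^2$ is nondecreasing. Taking $y=m_t$ we get
\begin{equation}\label{mono}
p_r+(m_r-m_t)^2\le e^{\theta_t-\theta_r}p_t,\quad r\le t .
\end{equation}

\subsection{The error of the model-free filter}

\begin{lem}\label{upper}
Let $x$ be a bounded measurable nonrandom function and $Y_t=\int_0^tx_s\,ds+B_t$. Then the filter \eqref{univ} satisfies
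$$
\E\int_0^T(x_t-\hat h_t)^2dt\le30\,\theta_T+8\log(2p_T).
$$
\end{lem}

\begin{proof}
\emph{Aggregation.} The weight of a word is the product of the numbers $2^{-7}4^{-n}$ over its letters, and there are at most $15\cdot2^n$ letters with a given $n$. Summation over all letters gives
$$
\sum2^{-7}4^{-n}<\tfrac12,\qquad\sum2^{-7}4^{-n}2^{n/2}<1 .
$$
Hence $\sum_vw_v\le2$ and, since $\sup|\varphi^v|\le2\sum_k\sqrt{q_k}$, also $\sum_vw_v\sup|\varphi^v|<\infty$. Under the Wiener measure each $L^v$ is a martingale with mean one. By Doob's inequality, $\sum_vw_v(1+\sup|\varphi^v|)L^v_t$ converges uniformly on $[0,T]$ almost surely. The same is true under the law of $Y$, which is equivalent to the Wiener measure on $[0,T]$.

Thus $S_t=\sum_vw_vL^v_t$ satisfies $dS_t=S_t\hat h_t\,dY_t$. By It\^o's formula, the inequality $\log S_t\ge\log(w_vL^v_t)$ reads
$$
\int_0^t(x-\hat h)^2ds\le\int_0^t(x-\varphi^v)^2ds+2\log\frac{S_0}{w_v}+2\int_0^t(\hat h-\varphi^v)\,dB .
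$$
After localization we obtain, for every word $v$,
\begin{equation}\label{agg}
\E\int_0^T(x-\hat h)^2dt\le\int_0^T(x-\varphi^v)^2dt+2\log\frac2{w_v}.
\end{equation}

\emph{Choice of the word.} Let $N=\lfloor\theta_T/\log2\rfloor$ and define $t_0,\dots,t_N$ by $\theta_{t_k}=k\log2$. Abbreviate $m_{t_k}$, $p_{t_k}$ to $m_k$, $p_k$. Let $q_k$ be the integer power of $2$ with $q_k\le p_k<2q_k$. By \eqref{mono}, $p_k\ge p_{k-1}/2$, so $n_k=\log_2(q_k/q_{k-1})\ge-1$.

Suppose that $|y_{k-1}-m_{k-1}|\le\sqrt{q_{k-1}}$, as is the case for $k=1$. Then \eqref{mono} gives
$$
(m_k-y_{k-1})^2\le2\big(p_{k-1}+(m_k-m_{k-1})^2\big)\le4p_k<9q_k .
$$
Therefore $\alpha_k\in\{-1,0,1\}$ can be chosen so that $|y_k-m_k|\le\sqrt{q_k}$.

Writing $dt=d\theta/p$ and using \eqref{mono} again, we find
$$
\frac1{4q_k}<\frac1{2p_k}\le t_k-t_{k-1}\le\frac1{p_{k-1}}\le\frac1{q_{k-1}} .
$$
Let $\beta_k$ be the largest integer for which $\tau_k\le t_k$. By induction,
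$$
t_{k-1}<t_k-\frac1{4q_k}<\tau_k\le t_k,\qquad1\le\beta_k\le4q_k\Big(\frac1{q_{k-1}}+\frac1{4q_{k-1}}\Big)=5\cdot2^{n_k}.
$$
So the triples $(n_k,\alpha_k,\beta_k)$ form a word $v$.

\emph{Its cost.} For $t\in[t_k,\tau_{k+1})\cap[0,T]$ we have $(y_k-m_t)^2\le2(p_k+(m_k-m_t)^2)\le4p_t$. For $t\in[\tau_k,t_k)$ we have $(m_k-m_t)^2\le2p_k$ and thus $(y_k-m_t)^2\le6p_k$, and this interval is shorter than $1/(2p_k)$. Hence
$$
\int_0^T(\varphi^v-m)^2dt\le4\theta_T+3N\le8.4\,\theta_T .
$$
From $(x-\varphi^v)^2\le4u^2+\frac43(\varphi^v-m)^2$ and \eqref{plow},
$$
\int_0^T(x-\varphi^v)^2dt\le15.2\,\theta_T+4\log p_T .
$$
Finally $q_N\le p_N\le2p_T$, so $2\log(2/w_v)\le2\log2+14\,\theta_T+4\log(2p_T)$. Substitution into \eqref{agg} proves the lemma.
\end{proof}

Conditioning on $X$ and using the optimality of $\pi_t(h)$, we conclude that for every chain
\begin{equation}\label{ER}
\cE\le\varlimsup_{T\to\infty}\frac1T\int_0^T\E\big(h(X_t)-\hat h_t\big)^2dt\le30\,\cR .
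\end{equation}

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}
Let $\Lambda^\dagger$ be the adjoint of $\Lambda$ with respect to $\langle\cdot,\cdot\rangle$. For a bounded measurable function $x$, let $f_t\in\Real^d$ solve
\begin{equation}\label{FK}
\dot f_t=\Lambda^\dagger f_t-\tfrac12(h-x_t)^2f_t,\quad f_0=1,
\end{equation}
where functions on $\s$ act by multiplication. Put $M_t(x)=-\log\|f_t\|^2$. By the Feynman--Kac formula,
$$
Z(x):=\E\exp\Big(-\frac12\int_0^T\big(h(X_t)-x_t\big)^2dt\Big)=\langle f_T,1\rangle\le\|f_T\| .
$$

\begin{lem}\label{info}
For every chain,
$$
\E M_T\big(h(X)\big)\le-2\,\E\log Z\big(h(X)\big)\le3\int_0^T\cE_t\,dt .
$$
\end{lem}

\begin{proof}
Only the second inequality needs a proof. Let $X'$ be a conditionally independent copy of the path $X_{[0,T]}$ given $\F^Y_T$. Then $X'$ has the law of $X$, and $I(X;X')\le I(X;Y)$ by data processing. Also
$$
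\E\big(h(X_t)-h(X'_t)\big)^2=2\,\E\,\mathrm{Var}\big(h(X_t)\,|\,\F^Y_T\big)\le2\cE_t .
$$
Apply the Gibbs variational inequality to the conditional law of $X'$ given $X$, with the law of the chain as the reference measure, and average over $X$. This gives
$$
-\E\log Z\big(h(X)\big)\le I(X;X')+\frac12\int_0^T\E\big(h(X_t)-h(X'_t)\big)^2dt,
$$
and the claim follows from \eqref{duncan}.
\end{proof}

The next lemma is the main step. It bounds, for an arbitrary input $x$, how closely any reversible chain can shadow $x$.

\begin{lem}\label{key}
If $X$ is reversible, then for every bounded measurable $x$,
\begin{equation}\label{keyineq}
\theta_T\le M_T(x)+\log\big(1+\mu(h^2)\big)-\log p_T .
\end{equation}
\end{lem}

\begin{proof}
The operators $H_y=-2\Lambda+(h-y)^2$, $y\in\Real$, are self-adjoint and nonnegative. We claim that for all real $f$ and all $y,y'\in\Real$,
\begin{equation}\label{anti}
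\langle H_yf,H_{y'}f\rangle\ge0 .
\end{equation}
Put $\delta=(y-y')/2$, $W=h-(y+y')/2$ and $Q=-2\Lambda+W^2+\delta^2$. Then $H_y=Q-2\delta W$ and $H_{y'}=Q+2\delta W$, so the left hand side equals $\|Qf\|^2-4\delta^2\|Wf\|^2$. This is nonnegative, because
$$
\|Qf\|\,\|f\|\ge\langle f,Qf\rangle\ge\|Wf\|^2+\delta^2\|f\|^2\ge2|\delta|\,\|Wf\|\,\|f\| .
$$

Equation \eqref{FK} reads $\dot f_t=-\frac12H_{x_t}f_t$. Since $H_{m_t}+p_t=-2\Lambda+|z_t-h|^2$, the identity \eqref{flow} yields
$$
\frac d{dt}(H_{m_t}+p_t)=p_t\big(H_{x_t}-H_{m_t}-p_t\big).
$$
Hence $\Phi_t=\langle f_t,(H_{m_t}+p_t)f_t\rangle$ satisfies
\begin{align*}
\dot\Phi_t&=p_t\langle f_t,H_{x_t}f_t\rangle-p_t\Phi_t-\langle(H_{m_t}+p_t)f_t,H_{x_t}f_t\rangle\\
&=-p_t\Phi_t-\langle H_{m_t}f_t,H_{x_t}f_t\rangle\le-p_t\Phi_t .
\end{align*}
Thus $p_T\|f_T\|^2\le\Phi_T\le e^{-\theta_T}\Phi_0$, where $\Phi_0=1+\mu(h^2)$.
\end{proof}

Lemmas \ref{info} and \ref{key} and the bound $p_T\ge1/(1+T)$ give $\cR\le3\cE$. Together with \eqref{ER}, this proves Theorem \ref{thm2}. Further, by \eqref{keyineq},
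\begin{align*}
30\,\theta_T+8\log(2p_T)&\le30M_T+30\log\big(1+\mu(h^2)\big)-22\log p_T+8\log2\\
&\le30M_T+30\log\big[(2+T)\big(1+\mu(h^2)\big)\big].
\end{align*}
Theorem \ref{thm3} now follows from Lemmas \ref{upper} and \ref{info}.\qed

\subsection{Proof of Theorem \ref{thm1}}
In view of Theorem \ref{thm2}, it is enough to apply the following lemma with $K=1$.

\begin{lem}\label{VR}
For every chain, $\cV/4\le\cR\le4K^2\cV$.
\end{lem}

\begin{proof}
Take $x_t=h(X_t)$ and put $r_T=\E\theta_T/T$. As $T\to\infty$, \eqref{plow} gives
\begin{equation}\label{avg}
\frac1T\,\E\int_0^T(u_t^2+p_t)\,dt=2r_T+o(1).
\end{equation}
For $\omega>0$ let $U_t=U_t(\omega)$ be one of the two processes
$$
\exp\big(\ii\omega m_t-\omega^2p_t/2\big),\qquad\exp(\ii\omega z_t),
$$
which are the characteristic functions of a Gaussian and of a Cauchy law. Define
$$
F_j(\omega)=\frac1T\int_0^T\E\big(U_t\,|\,X_t=a_j\big)\,dt .
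$$
The process $U$ is adapted to $X$, Lipschitz in $t$ and bounded by $1$. By the Markov property and stationarity, for every $G\in\mathbb C^d$,
\begin{equation}\label{dynkin}
-T\langle F,\Lambda G\rangle=\E\int_0^T\dot U_t\overline{G(X_t)}\,dt+\E\big(U_0\overline{G(X_0)}-U_T\overline{G(X_T)}\big).
\end{equation}

We shall use this with $G=F(\omega)$ and with $G=\hat\kappa(\omega)$, where $\kappa$ is fixed and $\cC(\kappa)<\infty$. In both cases $|G|\le1$, and the modulus of the last term has an integral of order $O(\log T)$ with respect to $d\omega/\omega$. Indeed, $z_t$ is bounded, so for $\omega\le1$ both $|U_t-1|$ and $\mu(|G-1|)$ are $O(\omega)$, uniformly in $t$ and $T$. For $\omega\ge1$ and $t\le T$, \eqref{plow} gives $|U_t|\le2\exp(-\omega/\sqrt{1+T})$. The choice $G=F$ therefore yields
\begin{equation}\label{energy}
\int_0^\infty\cD\big(F(\omega)\big)\dom\le\frac1T\,\E\int_0^T\!\!\int_0^\infty|\dot U_t|\dom\,dt+o(1).
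\end{equation}

\emph{The Gaussian choice.} Here $F=\hat\kappa$, where $\kappa_j$ is the average over $t\in[0,T]$ of the conditional expectation of the law $\mathcal N(m_t,p_t)$ given $X_t=a_j$. By \eqref{avg}, $\cC(\kappa)=2r_T+o(1)$. Moreover,
$$
\int_0^\infty|\dot U|\dom\le\sqrt{\frac\pi{2p}}\,|\dot m|+\frac{|\dot p|}{2p}
=\sqrt{\frac{\pi p}2}\,|u|+\frac{|u^2-p|}2\le u^2+p,
$$
where the last step follows from the Cauchy--Schwarz inequality and the identity $4pu^2+(u^2-p)^2=(u^2+p)^2$. By \eqref{energy}, $\cW(\kappa)\le2r_T+o(1)$, and so $\cV\le4\cR$.

\emph{The Cauchy choice.} Now $\int_0^\infty|\dot U|\,d\omega/\omega=|\dot z|/\sqrt p=(u^2+p)/2$, so
\begin{equation}\label{cauchy}
\int_0^\infty\cD\big(F(\omega)\big)\dom\le r_T+o(1).
\end{equation}
For every real $y$, by \eqref{flow} and since $|z-y|^2\ge p$,
$$
2\re\int_0^\infty\dot Ue^{-\ii\omega y}\dom=-2\re\frac{\dot z}{z-y}=-\frac d{dt}\log|z-y|^2\ge p-(x-y)^2 .
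$$
Fix any $\kappa$ with finite $\cC(\kappa)$ and $\cW(\kappa)$. Put $G=\hat\kappa(\omega)$ in \eqref{dynkin}, take real parts and integrate with respect to $d\omega/\omega$. The last display gives
$$
r_T-\cC(\kappa)\le-2\re\int_0^\infty\big\langle F(\omega),\Lambda\hat\kappa(\omega)\big\rangle\dom+o(1).
$$
By \eqref{sector}, applied to the real and the imaginary parts,
$$
2\,|\re\langle F,\Lambda\hat\kappa\rangle|\le2K\sqrt{\cD(F)\cD(\hat\kappa)}\le\tfrac12\cD(F)+2K^2\cD(\hat\kappa).
$$
With \eqref{cauchy} we obtain $r_T\le2\cC(\kappa)+4K^2\cW(\kappa)+o(1)$. Hence $\cR\le4K^2\cV$.
\end{proof}

\subsection{Proof of Lemma \ref{bounds}}
We return to general $\sigma$ and use the formula
$$
\int_0^\infty|e^{\ii\omega a}-e^{\ii\omega b}|^2e^{-s\omega}\dom=\log\Big(1+\frac{(a-b)^2}{s^2}\Big).
$$
The bound \eqref{Vup} follows by taking $\kappa_j=\mathcal N(f_j,s^2)$, since $e^{-s^2\omega^2}\le2e^{-s\omega}$.

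For \eqref{Vlow}, take any $\kappa$ and let $v_j=\int(y-h_j)^2\kappa_j(dy)$. Since $|\hat\kappa_j(\omega)-e^{\ii\omega h_j}|\le\omega\sqrt{v_j}$,
$$
|e^{\ii\omega h_j}-e^{\ii\omega h_k}|^2\le2|\hat\kappa_j(\omega)-\hat\kappa_k(\omega)|^2+4\omega^2(v_j+v_k).
$$
Integrate against $e^{-s\omega}d\omega/\omega$ and average over the law of $(X_0,X_t)$. For a reversible chain, $\E|G(X_t)-G(X_0)|^2\le2t\cD(G)$ by the spectral theorem. Therefore
$$
\E\log\Big(1+\frac{(h(X_t)-h(X_0))^2}{s^2}\Big)\le4t\,\cW(\kappa)+\frac8{s^2}\,\cC(\kappa),
$$
and it remains to put $s^2=2\sigma^2/t$.\qed

\section{Proofs for non-reversible chains and general state spaces}\label{sec4}

Again $\sigma=1$.

\subsection{Proof of Theorem \ref{thm4}}
The bound on $K$ is the usual cycle decomposition argument (cf.\ \cite{KLO}). The flow $\mu_j\lambda_{jk}$ is a circulation, and hence a positive combination of unit flows along simple cycles. On a cycle of length $n\le d$, with $\bar F$ the arithmetic mean of $F$ on the cycle, the discrete Wirtinger inequality gives
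$$
\Big|\sum_k(F_k-\bar F)(G_k-G_{k+1})\Big|\le\frac{\big(\sum_k(F_k-F_{k+1})^2\sum_k(G_k-G_{k+1})^2\big)^{1/2}}{2\sin(\pi/n)} .
$$
Summing over the cycles by the Cauchy--Schwarz inequality, we get $K\le1/\sin(\pi/d)\le d/2$.

By \eqref{ER} and Lemma \ref{VR}, the other assertions follow from $\cR\le CK^2\log(2K)\,\cE$. By Lemma \ref{info}, this in turn follows from the next substitute for Lemma \ref{key}.

\begin{lem}
There is a constant $C'$, depending only on $\Lambda$ and $h$, such that for all $T\ge1$ and all measurable $x$ with $\sup|x|\le\max|h|$,
$$
\theta_T\le\big(3+\log(160K)\big)\big(1+50K^2M_T(x)\big)+\log(1+T)+C' .
$$
\end{lem}

\begin{proof}
All vectors below are real. Let $A=-\Lambda^\dagger$ and $\eps=1/(50K^2)$. By \eqref{FK},
$$
\dot M_t=\frac{2\cD(f_t)+\|(h-x_t)f_t\|^2}{\|f_t\|^2},
$$
which is nonnegative and bounded in terms of $\Lambda$ and $h$. Choose $0=t_0<\dots<t_N=T$, with $N\le1+M_T/\eps$, so that $M$ increases by $\eps$ on each interval $I_k=[t_k,t_{k+1}]$ except the last, on which it increases by at most $\eps$. Let $\ell_k=|I_k|$, and note that $\ell_0$ is bounded below in terms of $\Lambda$ and $h$. Let $c_k$ be a median of $h$ under the probability measure $\mu f_{t_k}^2/\|f_{t_k}\|^2$. For every real $y$, this measure gives mass at least $1/2$ to the set
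$$
\s_k(y)=\{a_j:|h_j-y|\ge|c_k-y|\}.
$$

\emph{Step 1: $x$ is close to $c_k$ on $I_k$.} Let $t\in I_k$, $f=f_{t_k}$, $\ell=t-t_k$ and $g=e^{-\ell A}f$. The Feynman--Kac formula shows that $0\le f_t\le g$, whence $\|g-f_t\|^2\le\|g\|^2-\|f_t\|^2$. For a unit vector $v$, \eqref{sector} and the identity $\frac d{ds}\|e^{-sA}f\|^2=-2\cD(e^{-sA}f)$, with its analogue for $A^\dagger$, give
$$
\langle v,f-g\rangle=2\int_0^{\ell/2}\big\langle e^{-sA^\dagger}v,Ae^{-sA}f\big\rangle ds\le K\sqrt{\|f\|^2-\|g\|^2}.
$$
Consequently
$$
\|f-f_t\|^2\le(K^2+1)\big(\|f\|^2-\|f_t\|^2\big)\le2K^2\eps\|f\|^2=\|f\|^2/25 .
$$
So the restriction of $f_t$ to $\s_k(x_t)$ has norm at least $(2^{-1/2}-1/5)\|f\|\ge\|f_t\|/2$. It follows that $(x_t-c_k)^2\le4\dot M_t$ for a.e.\ $t\in I_k$, and
\begin{equation}\label{step1}
\int_{I_k}(x_t-c_k)^2dt\le4\eps .
\end{equation}

\emph{Step 2: the medians move slowly after a long interval.} Fix $i<k$ and put
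$$
A_i=A+\tfrac14(h-c_i)^2,\qquad J_{ik}=\int_{t_i}^{t_k}(x_t-c_i)^2dt .
$$
By \eqref{sector} and the Cauchy--Schwarz inequality, $|\langle v,A_if\rangle|\le K\sqrt{\langle v,A_iv\rangle\langle f,A_if\rangle}$ for all $v,f$. As in Step 1, for every $\ell>0$,
$$
\ell\,\langle v,A_ie^{-\ell A_i}f\rangle=\int_0^\ell\big\langle e^{-sA_i^\dagger}v,A_ie^{-(\ell-s)A_i}f\big\rangle ds\le\frac K2\|v\|\,\|f\| .
$$
The choice $v=e^{-\ell A_i}f$ yields $\|(h-c_i)e^{-\ell A_i}f\|^2\le2K\|f\|^2/\ell$. Since $\frac12(h-x)^2\ge\frac14(h-c_i)^2-\frac12(x-c_i)^2$, we have entrywise
$$
0\le f_{t_k}\le e^{J_{ik}/2}\,e^{-(t_k-t_i)A_i}f_{t_i}.
$$
The median property, applied to $\s_k(c_i)$, now gives
$$
\tfrac12(c_k-c_i)^2\|f_{t_k}\|^2\le\|(h-c_i)f_{t_k}\|^2\le\frac{2K}{\ell_i}\,e^{J_{ik}}\|f_{t_i}\|^2 .
$$
As $M_{t_k}-M_{t_i}\le k-i$, we conclude that
\begin{equation}\label{step2}
(c_k-c_i)^2\le\frac{4K}{\ell_i}\exp\big(J_{ik}+k-i\big).
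\end{equation}

\emph{Step 3: blocks.} Put $\Gamma=80K$. Given $i<N$, let $j$ be the first index in $(i,N)$ with $\ell_j>\Gamma^{i-j}\ell_i$, or $j=N$ if there is none. Then $t_j-t_i\le2\ell_i$. We claim that $J_{ik}\le k-i$ for $i<k\le j$. For $k=i+1$ this follows from \eqref{step1}. If it holds for some $k<j$, then by \eqref{step1} and \eqref{step2},
$$
J_{i,k+1}-J_{ik}\le8\eps+2\ell_k(c_k-c_i)^2\le8\eps+8K(e^2/\Gamma)^{k-i}<1,
$$
which proves the claim.

Let $\Psi_i(t)=\log\big(|z_t-c_i|^2+1/\ell_i\big)$. By \eqref{flow}, $\dot\Psi_i\le(x-c_i)^2+1/\ell_i-p$, and therefore
$$
\theta_{t_j}-\theta_{t_i}\le3(j-i)+\Psi_i(t_i)-\Psi_i(t_j).
$$
If $j<N$, then \eqref{step2} and the definition of $j$ imply
$$
\Psi_j(t_j)-\Psi_i(t_j)\le\log\max\big\{2,\;2\ell_i(c_j-c_i)^2+\ell_i/\ell_j\big\}\le(j-i)\log(2\Gamma).
$$
Start with $i=0$, pass from $i$ to $j$ until $N$ is reached, and add up these inequalities. Since $\Psi_i(T)\ge\log p_T$, we get
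$$
\theta_T\le N\big(3+\log(160K)\big)+\Psi_0(0)-\log p_T .
$$
Here $\Psi_0(0)$ is bounded above in terms of $\Lambda$ and $h$, and $-\log p_T\le\log(1+T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}
Lemma \ref{upper}, the identity \eqref{duncan} and the second inequality in Lemma \ref{info} require only that $h(X)$ be a bounded measurable process independent of $B$. Two other points need justification.

The first is Lemma \ref{key}. The operators $H_y$ are self-adjoint on the common domain $\Dom\Lambda$, which contains $f_0=1$, and the proof of \eqref{anti} is valid on this domain. If $x$ is a step function, then $f_t$ is piecewise continuously differentiable in $L^2(\mu)$ and continuous in the graph norm of $\Lambda$, so the calculation of $\dot\Phi_t$ is unchanged. Thus \eqref{keyineq} holds for step functions, and so does its weaker form with $-2\log Z(x)$ in place of $M_T(x)$. Both sides of the weaker form are continuous under bounded almost everywhere convergence of $x$. Hence it holds for all bounded measurable $x$, which suffices for Theorems \ref{thm2} and \ref{thm3}.

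The second is \eqref{dynkin}. For $G\in\Dom\Lambda$ it follows by differentiating $\E\,U_t\overline{G(X_t)}$, using the Markov property and the strong continuity of the semigroup. Its right hand side is a continuous functional of $G\in L^2(\mu)$. Since $\Lambda$ is self-adjoint, $F$ belongs to $\Dom\Lambda$, and \eqref{dynkin} holds for all $G\in L^2(\mu)$ with $\langle\Lambda F,G\rangle$ in place of $\langle F,\Lambda G\rangle$. Finally, $|\langle\Lambda F,G\rangle|\le\sqrt{\cD(F)\cD(G)}$ for $G$ in the form domain, so the proof of Lemma \ref{VR} applies with $K=1$.\qed

\begin{thebibliography}{99}

\bibitem{AN} S.~Agmon, L.~Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.

\bibitem{BZ} B.~Z.~Bobrovsky, M.~Zakai, A lower bound on the estimation error for certain diffusion processes, \emph{IEEE Trans. Inform. Theory} 22 (1976), 45--52.

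\bibitem{Ch} P.~Chigansky, On filtering of Markov chains in strong noise, \emph{IEEE Trans. Inform. Theory} 52 (2006), 4267--4272.

\bibitem{DS} P.~Diaconis, L.~Saloff-Coste, Comparison theorems for reversible Markov chains, \emph{Ann. Appl. Probab.} 3 (1993), 696--730.

\bibitem{Don} D.~L.~Donoho, CART and best-ortho-basis: a connection, \emph{Ann. Statist.} 25 (1997), 1870--1911.

\bibitem{Dun} T.~E.~Duncan, On the calculation of mutual information, \emph{SIAM J. Appl. Math.} 19 (1970), 215--220.

\bibitem{Gol} G.~K.~Golubev, On filtering for a hidden Markov chain under square performance criterion, \emph{Probl. Inf. Transm.} 36 (2000), 213--219.

\bibitem{vH} R.~van Handel, When do nonlinear filters achieve maximal accuracy?, arXiv:0901.1084.

\bibitem{KZ} R.~Khasminskii, O.~Zeitouni, Asymptotic filtering for finite state Markov chains, \emph{Stochastic Process. Appl.} 63 (1996), 1--10.

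\bibitem{KMM} J.~W.~Kim, P.~G.~Mehta, S.~P.~Meyn, What is the Lagrangian for nonlinear filtering?, arXiv:1903.11195.

\bibitem{KLO} T.~Komorowski, C.~Landim, S.~Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.

\bibitem{Liu} J.~Liu, Simple and sharp generalization bounds via lifting, arXiv:2508.18682.

\bibitem{MN} S.~K.~Mitter, N.~J.~Newton, A variational approach to nonlinear estimation, \emph{SIAM J. Control Optim.} 42 (2003), 1813--1833.

\bibitem{Pic} J.~Picard, Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio, \emph{SIAM J. Appl. Math.} 46 (1986), 1098--1125.

\bibitem{V} V.~Vovk, Aggregating strategies, \emph{Proc. Third Annual Workshop on Computational Learning Theory} (1990), 371--383.

\bibitem{Wei} T.~Weissman, The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels, \emph{IEEE Trans. Inform. Theory} 56 (2010), 4256--4273.

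\bibitem{WO} T.~Weissman, E.~Ordentlich, M.~J.~Weinberger, A.~Somekh-Baruch, N.~Merhav, Universal filtering via prediction, \emph{IEEE Trans. Inform. Theory} 53 (2007), 1253--1264.

\bibitem{W} W.~M.~Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering, \emph{SIAM J. Control} 2 (1965), 347--369.

\bibitem{ZZ} M.~Zakai, J.~Ziv, Lower and upper bounds on the optimal filtering error of certain diffusion processes, \emph{IEEE Trans. Inform. Theory} 18 (1972), 325--331.

\end{thebibliography}

\end{document}
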